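# Which loyalty programs can be learned?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the loyalty points bandit problem of Lugosi, Pike-Burke and Savalle, each play earns an adversarial base reward and a known fidelity reward that depends on how often the arm has been played. We determine which classes of fidelity functions allow sublinear mean regret, with no assumption on their shape. The criterion is that, among the first $T$ plays of an arm, no stretch pays more than the preceding stretch of equal length, up to $o(T)$. When the horizon is unknown, the criterion is that the two stretches pay the same, up to $o(T)$. For a single problem and a nonoblivious adversary, the minimax regret equals an explicit concavity gap, up to $O(\sqrt{KT\log K})$. Against an oblivious adversary, the same gap decides whether the regret can be sublinear with high probability. It does not decide the expected regret at a given horizon: we construct problems with a linear gap and expected regret at most $\sqrt T$. Related examples separate the weak regret from the mean regret.

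## 1 Introduction

Think of a traveller who flies every week and chooses among a few airlines. The quality of the flights changes unpredictably, but the frequent-flyer rules are printed in advance. A typical program is generous at first, pays little for a while, becomes generous again at an elite tier, and finally reaches a cap. The traveller would like to do as well as if she had known the average quality of each airline and had divided her flights accordingly. For which programs is this possible?

Her goal is the *mean regret* of Lugosi, Pike-Burke and Savalle (2023), henceforth LPS, in their *loyalty points* model. They studied three families of fidelity rewards. Increasing rewards may force linear regret, while decreasing and coupon rewards allow regret $\widetilde O(\sqrt T)$. The program above belongs to none of these families.

We answer the question for every class of fidelity functions. Among the first $T$ plays of an arm, compare the fidelity rewards of two adjacent stretches of equal length. A class is learnable if and only if the later stretch never beats the earlier one by more than $o(T)$. It is learnable without knowledge of the horizon if and only if neither stretch beats the other by more than $o(T)$.

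The first condition says that the cumulative fidelity reward is nearly concave. One might expect to prove its necessity by showing that, at any horizon, the adversary can push the player's counts into a region where concavity fails. This is true for a nonoblivious adversary, and we identify the resulting regret up to a square-root term. It is also true for guarantees that hold with high probability. For the expected regret against an oblivious adversary, which is the criterion of LPS, it is false. A randomized player can steer her final counts into a Cantor set at no expected cost. The lower bound therefore has to find a horizon at which such steering is impossible. Table 1 collects the results.

| Setting | Sublinear mean regret | Theorem |
|---|---|---|
| Class, known horizon | iff $D_T=o(T)$ | 4 |
| Class, unknown horizon | iff $A_T=o(T)$ | 5 |
| Given horizon, nonoblivious adversary | iff $\Gamma_T=o(T)$; the minimax value is $\Gamma_T\pm\widetilde O(\sqrt{KT})$ | 1, 2 |
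| Given horizon, oblivious, in probability | iff $\Gamma_T=o(T)$ | 1, 3 |
| Given horizon, oblivious, in expectation | possible even with $\Gamma_T=\Omega(T)$ | 6 |

*Table 1: Main results. The quantities $\Gamma_T$, $D_T$ and $A_T$ are defined in Section 2.2.*

### 1.1 Related work

The closest work is LPS, whose results we number as in the 2021 preprint. Their Theorems 2, 3 and 5 treat increasing, decreasing and coupon rewards. They leave general periodic rewards and anytime policies for future work, and our results cover both for the mean regret.

The idea of bounding the fidelity reward by Jensen's inequality comes from their Theorem 3. We combine it with dual averaging for composite objectives (Xiao, 2010) and implicit exploration (Kocák et al., 2014; Neu, 2015). Our upper bound thus uses standard tools. The main novelty lies in the lower bounds and in the examples of Section 5.

Nonadditive objectives have been studied by Even-Dar et al. (2009), Rakhlin et al. (2011), Agrawal and Devanur (2014) and Jenatton et al. (2016), mostly under convexity or related assumptions. Mannor et al. (2009) show, for constrained learning, that the best response to the empirical mean can be unattainable while a convexified benchmark is attainable. Our benchmark is already convex in the empirical mean, and the difficulty comes from the player's own reward.

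The proof of Theorem 3 uses a potential argument in the style of Blackwell (1956), run by the adversary. The policy of Section 5 is related in spirit to online dependent rounding (Naor et al., 2023), which preserves marginals while constraining a total.

## 2 Problem setup

There are $K\ge2$ arms and $T$ rounds. In round $t$ the player chooses an arm $J_t$, possibly at random, and observes its base reward $X_{t,J_t}\in[0,1]$. The $n$-th play of arm $j$ also earns a known fidelity reward $f_j(n)\in[0,1]$. We put $F_j(n)=\sum_{s=1}^nf_j(s)$ and extend $F_j$ to $[0,\infty)$ by linear interpolation.

The *type* of a sequence $\mathbf j$ of $T$ arms is its vector $N$ of play counts. Its total reward is $S_T(\mathbf j)=\sum_tX_{t,j_t}+\sum_jF_j(N_j)$. We write $N_T$ for the type of the player's sequence $\mathbf J$.

Unless stated otherwise, the adversary is oblivious, so the vectors $X_t$ are fixed in advance. A nonoblivious adversary may let $X_t$ depend on $J_1,\dots,J_{t-1}$. All our lower bounds hold even if the player observes the whole vector $X_t$ after round $t$.

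### 2.1 Regret

Let $\sigma(\mu,N)=\sum_j(N_j\mu_j+F_j(N_j))$ and $\widehat\mu_T=\frac1T\sum_tX_t$. The realized regret is
$$R_T=\max_N\sigma(\widehat\mu_T,N)-S_T(\mathbf J),$$
and $\mathbb ER_T$ is the mean regret of LPS. Let $V_T(f_1,\dots,f_K)$ be its minimax value against oblivious adversaries.

A nonempty class $\mathcal F$ of functions $\mathbb N\to[0,1]$ is *learnable* if
$$\sup_{f_1,\dots,f_K\in\mathcal F}V_T(f_1,\dots,f_K)=o(T).$$
It is *anytime learnable* if such a uniform $o(T)$ bound is achieved by policies that depend on $f_1,\dots,f_K$ but not on $T$. The class may consist of a single function.

In Section 5 we also use the *weak regret* $\min_{\mathcal J}\max_{\mathbf j\in\mathcal J}S_T(\mathbf j)-\mathbb ES_T(\mathbf J)$. Here $\mathcal J$ ranges over the *minimal sufficient sets*. These are the inclusion-minimal sets of sequences that contain, for every $\mu\in[0,1]^K$, a sequence whose type maximizes $\sigma(\mu,\cdot)$.

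### 2.2 Fidelity reward functions

On the probability simplex $\Delta_K$ define $h(q)=\frac1T\sum_jF_j(Tq_j)$, and let $\bar h$ be its least concave majorant. Both take values in $[0,1]$. Since $0\le f_j\le1$,
$$h(q)-h(p)\le\sum_j(q_j-p_j)_+=\tfrac12\|q-p\|_1.\tag{1}$$
The *concavity gap* of the problem is
$$\Gamma_T=T\max_{q\in\Delta_K}\big(\bar h(q)-h(q)\big).$$
For a class $\mathcal F$, let
$$D_T=\sup\big(F(n+2k)-2F(n+k)+F(n)\big),\qquad A_T=\sup\big|F(n+2k)-2F(n+k)+F(n)\big|,$$
where the suprema are over $f\in\mathcal F$ and integers $n,k\ge0$ with $n+2k\le T$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *The function $\bar h$ is piecewise affine, and for all $\mu\in\mathbb R^K$,*
$$\max_N\sigma(\mu,N)=T\max_{q\in\Delta_K}\big(\langle q,\mu\rangle+\bar h(q)\big).$$
*Every $p\in\Delta_K$ attains the maximum on the right for some $\mu\in[0,1]^K$.*

**Lemma 2.** *If $f_1,\dots,f_K\in\mathcal F$, then $\Gamma_T\le KD_T$, and $|F_j(n)-nF_j(T)/T|\le A_T$ for all $j$ and all integers $0\le n\le T$.*

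## 3 Loyalty points model: arbitrary fidelity rewards

In this section the horizon is fixed and $f_1,\dots,f_K$ are arbitrary. Let $q_t$ be the conditional law of $J_t$ given the past. Then $N_T-\sum_tq_t$ is a sum of $T$ martingale differences, each with expected squared Euclidean norm at most one. Hence
$$\mathbb E\Big\|N_T-\sum_tq_t\Big\|_1\le\sqrt{KT}.\tag{2}$$

### 3.1 Minimizing the mean regret

Let $\eta=\sqrt{\log(K+1)/(KT)}$ and $\ell_{t,j}=1-X_{t,j}$. In round $t$ the policy does the following.

1. Compute the minimizer $q_t$ over $\Delta_K$ of
$$\Phi_t(q)=\sum_{s<t}\langle q,\widehat\ell_s\rangle-t\,\bar h(q)+\frac1\eta\sum_jq_j\log q_j.$$
2. Draw $J_t$ from $q_t$ and set $\widehat\ell_{t,j}=\ell_{t,j}\mathbb 1_{\{J_t=j\}}/(q_{t,j}+\eta)$.

**Theorem 1.** *Against any adversary, oblivious or not, this policy satisfies*
$$\mathbb E(R_T-\Gamma_T)_+\le5\sqrt{KT\log(K+1)}.$$

*Proof.* Since $\bar h$ is Lipschitz, $q_t$ has positive coordinates. Concavity of $\bar h$ and optimality of $q_t$ give $\Phi_t(q)\ge\Phi_t(q_t)+\mathrm{KL}(q\|q_t)/\eta$. For every $q$, the variational formula for relative entropy gives
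$$\frac{\mathrm{KL}(q\|q_t)}\eta+\langle q,\widehat\ell_t\rangle\ge-\frac1\eta\log\sum_jq_{t,j}e^{-\eta\widehat\ell_{t,j}}\ge\langle q_t,\widehat\ell_t\rangle-\frac\eta2\sum_jq_{t,j}\widehat\ell_{t,j}^{\,2}.$$
We have $\langle q_t,\widehat\ell_t\rangle=\ell_{t,J_t}-\eta\widehat\ell_{t,J_t}$ and $q_{t,j}\widehat\ell_{t,j}\le1$. Taking $q=q_{t+1}$ yields
$$\Phi_{t+1}(q_{t+1})-\Phi_t(q_t)\ge\ell_{t,J_t}-\tfrac{3\eta}2\widehat\ell_{t,J_t}-\bar h(q_{t+1}).$$

Sum over $t$, using $\Phi_1(q_1)\ge-\bar h(q_1)-(\log K)/\eta$ and $\Phi_{T+1}(q_{T+1})\le\sum_t\langle p,\widehat\ell_t\rangle-T\bar h(p)$. With $M=\max_j\big(\sum_t(\widehat\ell_{t,j}-\ell_{t,j})\big)_+$, we get for all $p\in\Delta_K$
$$T\big(\langle p,\widehat\mu_T\rangle+\bar h(p)\big)-\sum_tX_{t,J_t}-\sum_t\bar h(q_t)\le1+\frac{\log K}\eta+M+\frac{3\eta}2\sum_t\widehat\ell_{t,J_t}.$$
By Jensen's inequality, the definition of $\Gamma_T$, and (1),
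$$\sum_t\bar h(q_t)\le Th(N_T/T)+\Gamma_T+\tfrac12\Big\|N_T-\sum_tq_t\Big\|_1.$$
Lemma 1 now gives
$$(R_T-\Gamma_T)_+\le1+\frac{\log K}\eta+M+\frac{3\eta}2\sum_t\widehat\ell_{t,J_t}+\tfrac12\Big\|N_T-\sum_tq_t\Big\|_1.$$

The inequality $x/(1+x)\le\log(1+x)$ implies $e^{\eta\widehat\ell_{t,j}}\le1+\eta\ell_{t,j}\mathbb 1_{\{J_t=j\}}/q_{t,j}$. Thus $\exp\big(\eta\sum_{s\le t}(\widehat\ell_{s,j}-\ell_{s,j})\big)$ is a supermartingale for each $j$. It follows that $\mathbb Ee^{\eta M}\le K+1$, so $\mathbb EM\le\log(K+1)/\eta$. We conclude using $\mathbb E\widehat\ell_{t,J_t}\le K$, (2), and the value of $\eta$. ∎

### 3.2 Nonoblivious rewards

A nonoblivious adversary can extract the whole gap.

**Theorem 2.** *For every policy there is a nonoblivious adversary such that $\mathbb ER_T\ge\Gamma_T-\frac12\sqrt{KT}$.*

*Proof.* Let $p$ maximize $\bar h-h$, and set $X_{t,j}=\mathbb 1_{\{q_{t,j}<p_j\}}$. Then $\langle p-q_t,X_t\rangle=\frac12\|p-q_t\|_1$. By Lemma 1,
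$$\mathbb ER_T\ge\tfrac12\mathbb E\sum_t\|p-q_t\|_1+T\bar h(p)-T\,\mathbb Eh(N_T/T).$$
By (1) and (2), $T\,\mathbb Eh(N_T/T)\le Th(p)+\frac12\mathbb E\sum_t\|p-q_t\|_1+\frac12\sqrt{KT}$. ∎

For example, if all arms share a nondecreasing $f$, then $h$ is convex and symmetric. The minimax regret against nonoblivious adversaries is therefore $F(T)-KF(T/K)\pm O(\sqrt{KT\log K})$.

### 3.3 Oblivious rewards

A linear gap also rules out high-probability guarantees against oblivious adversaries.

**Theorem 3.** *Let $\gamma\in(0,1]$, $n=\lceil16K/\gamma^2\rceil$ and $c=(n+1)^{-K(n+1)}$. If $T\ge n$ and $\Gamma_T\ge\gamma T$, then for every policy there is a fixed sequence of base rewards with*
$$\mathbb P\{R_T\ge cT\}\ge c.$$

The proof is in Appendix B. The adversary perturbs a constant reward vector by geometrically growing amounts and may stop at any block. The threat of stopping forces the player to follow each perturbation.

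Consider any sequence of problems with $K$ fixed and $T\to\infty$. By Theorems 1 and 3, one can make $(R_T)_+/T$ tend to zero in probability, uniformly over reward sequences, exactly when $\Gamma_T=o(T)$.

## 4 Loyalty points model: learnable classes

Theorem 3 gives no lower bound on $\mathbb ER_T$, because $R_T$ can be negative. Section 5 shows that the resulting cancellation does occur. We therefore need a different obstruction.

### 4.1 A necessary condition

If the expected regret is small, then the largest optimal frequency of an arm is either the only optimal frequency or a limit of others.

**Lemma 3.** *Consider a sequence of $K$-armed problems with $T\to\infty$ and $h\to h_\infty$ uniformly. Suppose there are policies with worst-case mean regret $o(T)$. Let $\mu\in[0,1]^K$ with $0<\mu_1<1$. Let $C$ be the set of first coordinates of the maximizers of $\langle q,\mu\rangle+h_\infty(q)$ on $\Delta_K$, and put $\alpha=\min C$ and $\beta=\max C$. Then for every $\epsilon\in(0,1)$,*
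$$C\cap\big[\beta-\epsilon,\ \beta-\epsilon(\beta-\alpha)\big]\ne\emptyset.$$

*Proof.* Let $g(q)\ge0$ be the amount by which $\langle q,\mu\rangle+h_\infty(q)$ falls short of its maximum. The function $g$ is continuous.

We use rewards $X_t=\mu+z_te_1$ with $|z_t|\le\min(\mu_1,1-\mu_1)$, where $e_1$ is the first basis vector. Let $r_t=\mathbb P\{J_t=1\}$. This unconditional probability depends only on $z_1,\dots,z_{t-1}$, so an oblivious adversary may use it to choose $z_t$.

Compare the player with a maximizer whose first coordinate is $v\in C$. By Lemma 1 and the hypotheses, there are numbers $\delta=\delta_T>0$ tending to zero such that, for all such reward sequences and all $v\in C$,
$$\mathbb Eg(N_T/T)+\frac1T\sum_tz_t(v-r_t)\le\delta^3.\tag{3}$$
We take $T$ so large that $\delta\le\min(\mu_1,1-\mu_1)$, and define two reward sequences.

In the first, $z_t=\delta^2\operatorname{sgn}(\beta-r_t)$ for all $t$. Then (3) with $v=\beta$ gives
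$$\mathbb Eg(N_T/T)\le\delta^3,\qquad\frac1T\sum_t|\beta-r_t|\le\delta.\tag{4}$$
The second sequence, whose quantities carry primes, agrees with the first up to round $t_0=\lceil(1-\epsilon)T\rceil$. Afterwards $z'_t=\delta\operatorname{sgn}(\alpha-r'_t)$. Now (3) with $v=\alpha$ gives
$$\mathbb Eg(N'_T/T)+\frac\delta T\sum_{t>t_0}|\alpha-r'_t|\le\delta^3+\delta^2.\tag{5}$$

Run the policy on both sequences with the same internal randomness, so that the first $t_0$ plays agree. Along a subsequence, $(N_T/T,N'_T/T)$ converges in law to some $(Q,Q')$, and $|Q_1-Q'_1|\le\epsilon$ almost surely. By (4) and (5), both $Q_1$ and $Q'_1$ lie in $C$ almost surely, and
$$\mathbb EQ_1=\beta,\qquad\mathbb EQ'_1=\beta-\epsilon(\beta-\alpha).$$
As $\beta=\max C$, the first equality forces $Q_1=\beta$ almost surely. Hence $Q'_1\ge\beta-\epsilon$ almost surely. Finally, $Q'_1\le\mathbb EQ'_1$ with positive probability. ∎

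### 4.2 Known horizon

**Theorem 4.** *For every $K\ge2$, a class $\mathcal F$ is learnable if and only if $D_T=o(T)$.*

Call $\phi:[0,\infty)\to\mathbb R$ a *scaling limit* of $\mathcal F$ if it is the locally uniform limit of functions $x\mapsto F^{(i)}(L_ix)/L_i$, where $f^{(i)}\in\mathcal F$ and $L_i\to\infty$. Such a $\phi$ is nondecreasing and 1-Lipschitz, and $\phi(0)=0$. For any $\tau>0$, the problems in which every arm has fidelity function $f^{(i)}$ and the horizon is $\lfloor\tau L_i\rfloor$ satisfy
$$h(q)\to h_\infty(q)=\frac1\tau\sum_j\phi(\tau q_j)\quad\text{uniformly}.\tag{6}$$

*Proof.* Sufficiency follows from Theorem 1 and Lemma 2. For necessity, suppose that $\mathcal F$ is learnable and $\limsup D_T/T>0$. By the Arzelà–Ascoli theorem, there are a scaling limit $\phi$ and numbers $0<r\le m$ with
$$\phi(m-r)+\phi(m+r)>2\phi(m).$$

*Choice of the horizon.* The function $\phi$ lies strictly below its least concave majorant on $[0,4m]$ at the point $m$. Let $(c,d)\ni m$ be the maximal interval on which this holds. The majorant agrees on $[c,d]$ with an affine function $\Lambda$. Its slope $\lambda$ lies in $(0,1)$, because $\phi$ has slopes in $[0,1]$ and is not affine on $[c,d]$.

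Put $\psi=\Lambda-\phi$ on $[0,\infty)$. Then $\psi\ge0$ on $[0,4m]$, $\psi>0$ on $(c,d)$, and $\psi(c)=\psi(d)=0$. Let $a$ be the smallest zero of $\psi$, so that
$$0\le a\le c<m<d\le4m.$$
We apply Lemma 3 to (6) with
$$\tau=a+d,\qquad\mu=(1-\lambda,1-\lambda,0,\dots,0).$$
In the variables $x=\tau q$ we have $\langle x,\mu\rangle+\sum_j\phi(x_j)=\tau+2\Lambda(0)-\Psi(x)$, where
$$\Psi(x)=\psi(x_1)+\psi(x_2)+\sum_{j\ge3}\big(x_j-\phi(x_j)\big).$$
The terms with $j\ge3$ are nonnegative. Let $C$ now denote the set of first coordinates of the minimizers of $\Psi$ on $\tau\Delta_K$, with smallest element $\alpha$ and largest element $\beta$. In these units Lemma 3 says that
$$C\cap\big[\beta-\epsilon\tau,\ \beta-\epsilon(\beta-\alpha)\big]\ne\emptyset\quad\text{for all }\epsilon\in(0,1).\tag{7}$$

*The minimizers.* The function $\Psi$ vanishes at $(a,d,0,\dots,0)$ and at $(d,a,0,\dots,0)$. If $c<x_1<d$, then $x_2\le\tau-x_1<d$, so $\Psi(x)>0$. Therefore
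$$C\cap(c,d)=\emptyset.\tag{8}$$
Moreover, $\alpha\le a$ and $\beta\ge d$. This is clear if $\min\Psi=0$. If $\min\Psi<0$, then one of the first two coordinates of a minimizer exceeds $4m\ge d$, and the other is below $a$. Exchanging them gives another minimizer, which proves the claim.

*The case $d\le3m$.* Here $\tau<4m$, so all terms of $\Psi$ are nonnegative and $\min\Psi=0$. Every minimizer has $\psi(x_2)=0$, hence $x_2\ge a$ and $x_1\le d$. Thus $\beta=d>\alpha$. For small $\epsilon$, the interval in (7) lies inside $(c,d)$, contradicting (8).

*The case $d>3m$.* Take $\epsilon=1/2$. The left endpoint of the interval in (7) is at least $(d-a)/2>m>c$. The right endpoint is $(\alpha+\beta)/2\le(a+\tau)/2=a+d/2<d$. This again contradicts (8). ∎

*Remark 1.* Learnability of a class thus does not depend on $K$. By Theorem 1, it is also unchanged if we allow nonoblivious adversaries or ask for convergence in probability.

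### 4.3 Unknown horizon

**Theorem 5.** *For every $K\ge2$, a class $\mathcal F$ is anytime learnable if and only if $A_T=o(T)$.*

*Proof.* Suppose that $A_T=o(T)$. For rewards in $[0,1]$ and an oblivious adversary, Exp3 with a decreasing learning rate has expected regret at most $2\sqrt{TK\log K}$ against the best arm, for all $T$ (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). Run it on the rewards $(X_{t,j}+F_j(t)/t)/2$.

By Lemma 2, replacing each $F_j(n)$ by $nF_j(T)/T$ changes $R_T$ by at most $2KA_T$. This turns $R_T$ into the regret against the best arm for the rewards $X_{t,j}+F_j(T)/T$. Lemma 2 also gives $|F_j(t)/t-F_j(T)/T|\le\min(1,A_T/t)$. Hence
$$\mathbb ER_T\le4\sqrt{TK\log K}+2KA_T+2\sum_{t\le T}\min(1,A_T/t)=o(T).$$

Conversely, suppose that $\mathcal F$ is anytime learnable and $\limsup A_T/T>0$. Then some scaling limit $\phi$ is not linear. It is concave, because $D_T=o(T)$ by Theorem 4. Choose $\tau$ and $\theta$ with $0<\theta<\phi'_+(0)-\phi'_-(\tau)$. Then choose $\tau'\in(0,\tau)$ with $\phi'_+(0)-\phi'_-(\tau')<\theta$. Let $\mu=(\theta,0,\dots,0)$.

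For (6) with parameter $\tau$, the point $e_1$ does not maximize $\langle q,\mu\rangle+h_\infty(q)$, since moving a little mass to arm 2 increases this function. So $\beta<1$ in Lemma 3. With parameter $\tau'$, the point $e_1$ is the only maximizer.

Use the first reward sequence in the proof of Lemma 3, at horizon $\lfloor\tau L_i\rfloor$. By (4), the expected frequency of arm 1 in the first $\lfloor\tau'L_i\rfloor$ rounds tends to $\beta<1$. However, the same policy has sublinear regret at this earlier horizon, and $\max_t|z_t|\to0$. Inequality (3) for that horizon shows that the frequency tends to 1 in probability, a contradiction. ∎

*Remark 2.* Both criteria are easy to check.

- The class of all nondecreasing functions is not learnable, in agreement with LPS.
- The class of all nonincreasing functions is learnable, but not anytime learnable.
- Coupon rewards pay a fixed bonus on every $\rho$-th play. They have $A_T\le1$, whatever the period.
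- Arbitrary functions of period at most $\rho$ have $A_T\le\rho$. Their mean regret is at most $K\rho+5\sqrt{KT\log(K+1)}$.
- The single function $f(n)=(1+\sin\log n)/2$ is not learnable.
- The fractional part of $\log\log(n+2)$ rises slowly and drops abruptly. It is learnable, but not anytime learnable.

## 5 Loyalty points model: Cantor fidelity rewards

We now show that the choice of horizon in the proof of Theorem 4 cannot be avoided. Let $K=2$, $0<w\le1/20$ and $0<\kappa<1/2$. Partition $(0,1)$ into the intervals $I_k=(1-\kappa^{k-1},1-\kappa^k]$, $k\ge1$. Consider the Cantor set
$$\mathcal C=\Big\{\tfrac12+w\sum_{k\ge1}\varepsilon_k|I_k|:\ \varepsilon_k\in\{-1,1\}\Big\}.$$
Its extreme points are $\frac12\pm w$, and its central gap has endpoints $\frac12\pm w(1-2\kappa)$. At horizon $T$, give both arms the cumulative fidelity reward
$$F(n)=\tfrac12\big(n+T\operatorname{dist}(0,\mathcal C)-T\operatorname{dist}(n/T,\mathcal C)\big).$$
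Its increments lie in $[0,1]$. By symmetry, $F(n)+F(T-n)$ equals a constant minus $T\operatorname{dist}(n/T,\mathcal C)$. Hence $\Gamma_T/T\to w(1-2\kappa)>0$, and Theorems 2 and 3 give linear lower bounds.

**Theorem 6.** *For these problems the following hold.*

1. *If $\kappa\ge5w$, then $V_T\le\sqrt T$ for all $T$.*
2. *If $\kappa\le w$, then $\liminf_TV_T/T>0$.*
3. *For every $\kappa$, if $T/2$ and $wT$ are integers, some policy has weak regret at most $\sqrt T$ for all base rewards.*

*Proof.* Let $z_t=X_{t,1}-X_{t,2}$. In this proof $q_t$ is the probability with which the policy plays arm 1. We use the conditionally unbiased estimate
$$\widehat z_t=\frac{X_{t,1}\mathbb 1_{\{J_t=1\}}}{q_t}-\frac{X_{t,2}\mathbb 1_{\{J_t=2\}}}{1-q_t}.$$

Two observations will be needed. First, for $\theta\in[0,1]$, the function $\theta x-\operatorname{dist}(x,\mathcal C)$ is maximized at $x=\frac12+w$, and only there if $0<\theta<1$. The symmetric statement holds for $\theta\in[-1,0]$. Second, if $\frac1T\sum_tq_t\in\mathcal C$ almost surely, then
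$$T\,\mathbb E\operatorname{dist}(N_{T,1}/T,\mathcal C)\le\mathbb E\Big|N_{T,1}-\sum_tq_t\Big|\le\frac{\sqrt T}2.\tag{9}$$

*Part 1.* Let $u_1=0$, and let $u_{t+1}$ be the projection of $u_t+\eta\widehat z_t$ onto $[-w,w]$, where $\eta=w/(5\sqrt T)$. Identify round $t$ with the interval $((t-1)/T,t/T]$, and put $u(s)=u_t$ on it. Let $\bar u_k$ be the average of $u$ over $I_k$.

As soon as $\bar u_k$ is known, draw $\varepsilon_k\in\{-1,1\}$ with conditional mean $\bar u_k/w$. The rounding error is made up during the next interval. To do so, set
$$v=0\ \text{ on }I_1,\qquad v=\frac{w\varepsilon_k-\bar u_k}\kappa\ \text{ on }I_{k+1}.$$
Let $v_t$ be the average of $v$ over round $t$, which is available once $u_t$ has been computed. The policy plays arm 1 with probability $q_t=\frac12+u_t+v_t$. Since $|v_t|\le2w/\kappa\le2/5$, we have $q_t\in[1/20,19/20]$.

Because $|I_{k+1}|=\kappa|I_k|$,
$$\frac1T\sum_tq_t=\frac12+\sum_k\bar u_k|I_k|+\sum_k(w\varepsilon_k-\bar u_k)|I_k|\in\mathcal C.$$
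Also, $\mathbb Ev_t=0$ and $z_t$ is not random, so $\mathbb E\sum_tv_tz_t=0$. With $u^*=w\operatorname{sgn}(\sum_tz_t)$, the two observations give
$$\mathbb ER_T\le\mathbb E\sum_t(u^*-u_t)z_t+\frac{\sqrt T}2.$$
The bound for online gradient ascent (Zinkevich, 2003) is $\sum_t(u^*-u_t)\widehat z_t\le w^2/(2\eta)+\frac\eta2\sum_t\widehat z_t^{\,2}$. As $\mathbb E\widehat z_t^{\,2}\le25$, the first term above is at most $5w\sqrt T\le\sqrt T/4$.

*Part 2.* Suppose that $V_T=o(T)$ along a subsequence. Apply Lemma 3 with $\mu=(\frac12,\frac12)$, so that $C=\mathcal C$ and $\beta-\alpha=2w$. For $\epsilon=3w/2$, the interval $[\beta-\epsilon,\beta-2w\epsilon]$ lies in the central gap $(\beta-2w(1-\kappa),\beta-2w\kappa)$. This is a contradiction.

*Part 3.* For $\varepsilon=\pm1$, let $n_\varepsilon=T/2+\varepsilon wT$. By the first observation, the minimal sufficient sets are the pairs of sequences that play arm 1 exactly $n_{1}$ and $n_{-1}$ times respectively. Let $m(n)$ be the sum of the $n$ smallest of the $z_t$. Measure all rewards relative to $\sum_tX_{t,2}$ plus the largest total fidelity reward. The weak benchmark is then $\max\{m(n_1),m(n_{-1})\}$.

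Let $Z_1$ and $Z_2$ be the sums of $z_t$ over the two halves of the game. The policy uses $q_t=\frac12$ in the first half and computes $\widehat Z_1=\sum_{t\le T/2}\widehat z_t$. It lets $\varepsilon\in\{-1,1\}$ be the sign of $\widehat Z_1$, breaking ties arbitrarily, and uses $q_t=\frac12+2w\varepsilon$ in the second half. Then $\sum_tq_t=n_\varepsilon$, so (9) applies. The expected base reward is $\mathbb EG$, where
$$G=\tfrac12Z_1+(\tfrac12+2w\varepsilon)Z_2.$$

A weighted sum of the $z_t$, with weights in $[0,1]$ adding up to $n$, is at least $m(n)$. Hence $G\ge m(n_\varepsilon)$ and $G-4w\varepsilon Z_1\ge m(n_{-\varepsilon})$. Since $-\varepsilon Z_1\le|\widehat Z_1-Z_1|$, the weak regret is at most
$$4w\,\mathbb E|\widehat Z_1-Z_1|+\frac{\sqrt T}2\le4w\sqrt{2T}+\frac{\sqrt T}2\le\sqrt T.\qquad∎$$

*Remark 3.* Parts 1 and 2 show that, on this family, Lemma 3 locates the threshold for $\kappa$ within a constant factor. Parts 2 and 3 give problems with weak regret $O(\sqrt T)$ and linear mean regret. In the three families of LPS, the bounds for these two regrets coincide.

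## 6 Conclusion

A class of loyalty programs is learnable exactly when its cumulative rewards are concave up to $o(T)$. It is anytime learnable exactly when they are linear up to $o(T)$. For an individual problem, the concavity gap governs nonoblivious and high-probability regret, while the expected regret against an oblivious adversary depends on finer properties of the optimal counts.

Three questions remain open. The lower bound in Theorem 4 uses compactness and gives no explicit constant. It also uses two arms with the same fidelity function, so it does not settle the expected regret for one fixed tuple of distinct functions. Finally, we do not know which classes allow sublinear weak regret. Theorem 6 shows that Lemma 3 does not extend to that notion.

## References

- S. Agrawal and N. Devanur (2014). Bandits with concave rewards and convex knapsacks. *EC*.
- D. Blackwell (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6.
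- S. Bubeck and N. Cesa-Bianchi (2012). Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning* 5.
- E. Even-Dar, R. Kleinberg, S. Mannor and Y. Mansour (2009). Online learning for global cost functions. *COLT*.
- R. Jenatton, J. Huang, D. Csiba and C. Archambeau (2016). Online optimization and regret guarantees for non-additive long-term constraints. arXiv:1602.05394.
- T. Kocák, G. Neu, M. Valko and R. Munos (2014). Efficient learning by implicit exploration in bandit problems with side observations. *NIPS*.
- G. Lugosi, C. Pike-Burke and P.-A. Savalle (2023). Bandit problems with fidelity rewards. *JMLR* 24(328), 1–44. Preprint: arXiv, November 2021.
- S. Mannor, J. Tsitsiklis and J. Y. Yu (2009). Online learning with sample path constraints. *JMLR* 10.
- J. Naor, A. Srinivasan and D. Wajc (2023). Online dependent rounding schemes for bipartite matchings, with applications. arXiv:2301.08680.
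- G. Neu (2015). Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NIPS*.
- A. Rakhlin, K. Sridharan and A. Tewari (2011). Online learning: beyond regret. *COLT*.
- L. Xiao (2010). Dual averaging methods for regularized stochastic learning and online optimization. *JMLR* 11.
- M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## Appendix A. Proofs for Section 2

### A.1 Proof of Lemma 1 (The concave envelope)

The intersection of $T\Delta_K$ with a unit lattice cube is a polytope with integer vertices, and $x\mapsto h(x/T)$ is affine on it. So the graph of $\bar h$ is the upper boundary of the convex hull of the finitely many points $(N/T,h(N/T))$. This proves the first two claims.

Given $p$, a supergradient of $\bar h$ at $p$ provides $\mu\in\mathbb R^K$ for which $p$ is a maximizer. By adding a constant to all coordinates, we may assume that $\max_j\mu_j=\mu_i=1$. Moving one play from arm $j$ to arm $i$ changes $\sigma(\mu,\cdot)$ by at least $-\mu_j$. Hence no optimal type uses an arm with $\mu_j<0$. Since $Tp$ is an average of optimal types, $p_j=0$ for these arms.

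Now replace the negative coordinates of $\mu$ by zero. The same move shows that some optimal type for the new vector avoids these arms. The optimal value is therefore unchanged, and $p$ still attains it. ∎

### A.2 Proof of Lemma 2 (Second differences)

Let $\psi$ be a function on the integers of $[c,d]$ that vanishes at the integers $c$ and $d$. Suppose it attains a positive maximum at $n$, and put $k=\min(n-c,d-n)$. One of $\psi(n\pm k)$ is zero, so
$$\max\psi\le2\psi(n)-\psi(n-k)-\psi(n+k).$$

Let $\bar F_j$ be the least concave majorant of $F_j$ on $[0,T]$. Apply the inequality to $\psi=\bar F_j-F_j$ between consecutive integer contact points, where $\bar F_j$ is affine. This gives $\bar F_j-F_j\le D_T$ at the integers, and hence everywhere by linear interpolation. Since $\frac1T\sum_j\bar F_j(Tq_j)$ is a concave majorant of $h$, we obtain $\Gamma_T\le KD_T$.

For the second claim, take $\psi(n)=\pm(F_j(n)-nF_j(T)/T)$ on $[0,T]$. ∎

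## Appendix B. Proof of Theorem 3 (Lower bound in probability)

Let $p$ maximize $\bar h-h$, and let $\mu\in[0,1]^K$ be given by Lemma 1. Then
$$g(q)=\langle p-q,\mu\rangle+\bar h(p)-h(q)\ge0\quad\text{for all }q\in\Delta_K.$$
Split the rounds into consecutive blocks $B_1,\dots,B_n$, each of length at most $2T/n$. Let $\delta_k=n^{-2(n+1-k)}$ and $\Xi=\{0,1/n,\dots,1\}^K$.

To each word $(\xi_1,\dots,\xi_k)\in\Xi^k$ with $1\le k\le n$ we associate a reward sequence. It has $X_t=\mu+\delta_i(\xi_i-\mu)$ on $B_i$ for $i\le k$, and $X_t=\mu$ afterwards. There are at most $1/c$ words. A randomized policy is a mixture of deterministic ones, so it suffices to show that every deterministic policy has $R_T\ge cT$ on some word. Suppose that a deterministic policy has $R_T<cT$ on all of them.

*The player must follow each perturbation.* Put
$$y_i=\frac1T\sum_{t\in B_i}(e_{J_t}-p),\qquad s_i=\langle\mu-\xi_i,y_i\rangle.$$
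For $i\le k$, these depend only on $\xi_1,\dots,\xi_i$. We have $|s_i|\le\|y_i\|_1\le4/n$ and $\sum_i\|y_i\|_1\le2$. Comparing with $p$ in Lemma 1, a word of length $k$ gives
$$c>R_T/T\ge g(N_T/T)+\sum_{i\le k}\delta_is_i.\tag{10}$$
Both $c$ and all $\delta_i$ with $i<k$ are at most $\delta_k/n^2$. Therefore $s_k\le3/n^2$ for every word of length $k$, and so also for all its extensions.

*Steering the counts towards $p$.* Let $b=2/\sqrt{Kn}$ and
$$U(y)=\langle\mu,y\rangle+\frac12\sum_j\Big(\sqrt{y_j^2+b^2}-y_j\Big).$$
Then $\mu-\nabla U(y)\in[0,1]^K$ and $\nabla^2U\preceq I/(2b)$. Write $Y_k=y_1+\dots+y_k$. Construct a word of length $n$ by choosing $\xi_k\in\Xi$ within $1/n$ of $\mu-\nabla U(Y_{k-1})$ in each coordinate. Taylor's formula gives
$$U(Y_n)\le\frac{Kb}2+\sum_{k=1}^n\Big(s_k+\frac{\|y_k\|_1}n+\frac{\|y_k\|_1^2}{4b}\Big)\le\frac{Kb}2+\frac5n+\frac2{bn}=2\sqrt{\frac Kn}+\frac5n.$$

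The coordinates of $Y_n=N_T/T-p$ sum to zero, so $U(Y_n)\ge\langle\mu,Y_n\rangle+\frac12\|Y_n\|_1$. By (1), $g(N_T/T)\ge\gamma-U(Y_n)$. Substituting into (10) and using $n\ge16K/\gamma^2$, we find
$$c>\gamma-2\sqrt{\frac Kn}-\frac5n-\frac2{n^2}\ge\frac\gamma2-\frac7n\ge\frac\gamma4.$$
This contradicts $c\le1/n\le\gamma/32$. ∎
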